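# Asymptotic Refinements of the Misspecification-Robust Bootstrap for Generalized Empirical Likelihood with Many Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** I bound the size error of bootstrap $t$ and Wald tests based on generalized empirical likelihood (GEL) estimators when the number of moments $m$ may grow with the sample size $n$. The bootstrap is that of Lee (2016), and the bounds are uniform over correctly specified and misspecified models. For GEL and exponentially tilted empirical likelihood, the error is $O(m/n+m^2/n^{3/2})$ for one-sided tests and $O(\min\{m^3/n^2,m^2/n^{3/2}\})$ for symmetric and Wald tests. An example attains these orders. Empirical likelihood does better, even under misspecification. Its one-sided error is $O(1/n+m^3/n^{5/2})$, so the fixed-dimension rate survives with $\sqrt n$ moments, and its tests are valid whenever $m=o(n^{5/6})$. For fixed $m$, the Wald test has error $O(n^{-2})$.

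## 1 Introduction

This paper gives bounds, explicit in both the sample size $n$ and the number of moments $m$, on the size error of bootstrap tests based on GEL estimators. Its starting point is Lee (2016), which treats the empirical likelihood (EL), exponential tilting (ET) and exponentially tilted empirical likelihood (ETEL) estimators with $m$ fixed. That paper shows that resampling a robustly studentized statistic yields refinements without recentering, whether or not the moment conditions hold. The table compares its main theorem, in which $\xi<1/2$, with Theorem 1 below. The procedure is the same in all rows.

| | One-sided and equal-tailed $t$ | Symmetric $t$ and Wald |
|---|---|---|
| Lee (2016), $m$ fixed | $o(n^{-1/2-\xi})$ | $O(n^{-2})$ for $t$; $o(n^{-1-\xi})$ for Wald |
| GEL and ETEL, any $m$ | $m/n+m^2/n^{3/2}$ | $\min\{m^3/n^2,\ m^2/n^{3/2}\}$ |
| EL, any $m$ | $1/n+m^3/n^{5/2}$ | $m^2/n^2+\min\{m^5/n^4,\ m^3/n^{5/2}\}$ |

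Three considerations motivate these bounds.

First, GEL is most often recommended when moments are numerous. In the simulations of Lee (2016), bootstrap intervals over-cover more when $m$ rises from 5 to 14, and a theorem with $m$ fixed cannot describe such an effect. The second row of the table does, and Section 6 shows that it cannot be improved in general.

Second, the choice of estimator matters. Newey and Smith (2004) found that under correct specification the $O(1/n)$ bias of EL does not grow with $m$. I show that this remains true under misspecification. The extension is needed even for a correct model, because the bootstrap samples from a law that violates the moment conditions. It gives the third row.

Third, the result adds to the theory for fixed $m$. It gives the rate $n^{-1}$ for one-sided tests, and the rate $n^{-2}$ for the Wald test, which Lee (2016, Remark 2) expects but does not prove. It also covers correct specification. The assumptions of Lee (2016), read literally, exclude that case: a zero multiplier makes one block of the first-order conditions vanish identically, so their covariance matrix is singular.

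These gains have a price. I require more derivatives and moments than Lee (2016), and I replace Cramér's condition by one continuously distributed coordinate. Neither set of assumptions contains the other.

Bootstrap refinements for moment models of fixed dimension go back to Hall and Horowitz (1996), Andrews (2002) and Lee (2014). The cancellation in symmetric tests is due to Hall (1988). For growing $m$, Donald, Imbens and Newey (2003) and Newey and Windmeijer (2009) give first-order theory for GEL. Cattaneo, Jansson and Ma (2019) and Lin et al. (2024) use resampling to remove the bias caused by many nuisance parameters, up to dimensions of order $n^{1/2}$ and about $n^{2/3}$, respectively. Koltchinskii and Zhilova (2021) show in normal models that each bootstrap bias correction gains a factor of dimension over sample size. Koike (2024) expands bootstrap coverage for maxima of high-dimensional means.

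The closest rates I know are those of Bellio et al. (2023). For the parametric bootstrap in stratified likelihood models, and assuming a valid Edgeworth expansion, they obtain the counterpart of the one-sided rate in the second row. I know of no earlier bound that is explicit in $m$ for the size error of bootstrap GEL tests.

Section 2 explains the rates. Sections 3 and 4 define the statistics and the bootstrap. Section 5 states the main result, Section 6 gives the example, and Section 7 concludes. Proofs are in Appendix A.

## 2 Asymptotic Refinement with Many Moments

This section is informal. With $m$ moments, the robust $t$ statistic has a mean of some order $b$, which is typically $m/\sqrt n$. Its variance is $1+O(m/n)$, and its higher cumulants have the same orders as in fixed dimension.

The bootstrap estimates each of these corrections by plug-in. Relative to the order of the correction, the estimation error has a systematic part of order $m/n$ and a random part of order $n^{-1/2}$. A one-sided test is sensitive to both, so its error is $b(n^{-1/2}+m/n)$. For bounded $b$, a symmetric test depends on the mean through its square, and the random part cancels to first order. Its error is $(b^2+m/n)(m/n)$.

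For EL, the function $\rho(v)=\log(1-v)$ satisfies $\rho''=-(\rho')^2$. This acts as an information identity at every value of the multiplier, and it cancels the term of order $m/\sqrt n$ in the mean. What remains has order $n^{-1/2}+m^2/n^{3/2}$.

## 3 Estimators and Test Statistics

The observations $X_1,\dots,X_n$ have law $P$ and empirical law $P_n$. Write $QF=\int F\,dQ$. The moment function is $g(x,\theta)\in\mathbf R^m$, with $\theta\in\Theta\subset\mathbf R^p$ and $p\le m$. Put $G=\partial g/\partial\theta'$ and $v=\lambda'g$.

### 3.1 GEL and ETEL estimators

Let $\rho$ be concave and infinitely differentiable on an open interval $\mathcal I\ni0$, with derivatives $\rho_j$. EL uses $\log(1-v)$ and ET uses $1-e^v$. The GEL estimator is given by
$$\hat\lambda(\theta)=\arg\max_\lambda P_n\rho(v),\qquad \hat l(\theta)=P_n\rho(\hat\lambda(\theta)'g(\theta)),\qquad\hat\theta=\arg\min_\Theta\hat l(\theta).$$
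Its first-order conditions are $P_n\psi(\hat\beta)=0$, where $\beta=(\theta,\nu)$, $\nu=\lambda$ and
$$\psi=(\psi_\theta,\psi_\nu)=(\rho_1(v)G'\lambda,\ \rho_1(v)g).$$

ETEL takes $\hat\lambda(\theta)$ from ET and minimizes $\hat l(\theta)=\log P_ne^v-P_nv$. By Schennach (2007, Lemma 9), its first-order conditions have the same form, with $\nu=(\lambda,\kappa,\tau)$ and
$$\psi_\theta=e^vG'(\kappa+\lambda g'\kappa-\lambda)+\tau G'\lambda,\qquad\psi_\nu=\big((\tau-e^v)g+e^vgg'\kappa,\ e^vg,\ e^v-\tau\big).$$

In both cases $P_n\psi_\nu=0$ determines $\hat\nu(\theta)$, and $\nabla\hat l(\theta)$ is a nonzero multiple of $P_n\psi_\theta(\theta,\hat\nu(\theta))$. The population versions are $\nu_0(\theta)$, $l(\theta)$ and the pseudo-true value $\beta_0=(\theta_0,\nu_0(\theta_0))$.

### 3.2 Test statistics

Let $\Gamma=P\nabla\psi(\beta_0)$ and $\Psi=P\psi\psi'(\beta_0)$, and let $\Sigma$ be the $\theta\theta$ block of $\Gamma^{-1}\Psi(\Gamma')^{-1}$. The target is $\eta(\theta_0)\in\mathbf R^k$, with asymptotic variance $V=\nabla\eta\,\Sigma\,\nabla\eta'$. Replacing $(P,\beta_0)$ by $(P_n,\hat\beta)$ gives $\hat V$. The statistics are
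$$T_{MR}=\sqrt n\,\hat V^{-1/2}\{\eta(\hat\theta)-\eta(\theta_0)\},\qquad\mathcal W_{MR}=|T_{MR}|^2 .$$
The standardized influence function is $h(x)=-V^{-1/2}\nabla\eta(\theta_0)\,[\Gamma^{-1}\psi(x,\beta_0)]_\theta$.

## 4 The Misspecification-Robust Bootstrap Procedure

Draw $n$ observations from $P_n$, and let $P_n^*$ be their empirical law. Compute $\hat\theta^*$ and $\hat V^*$ from $P_n^*$, without recentering, and set
$$T^*_{MR}=\sqrt n\,\hat V^{*-1/2}\{\eta(\hat\theta^*)-\eta(\hat\theta)\},\qquad\mathcal W_{MR}^*=|T^*_{MR}|^2 .$$
Let $z^*_{T,\alpha}$ (for $k=1$) and $z^*_{\mathcal W,\alpha}$ be their conditional $1-\alpha$ quantiles. One may instead take a point at which the conditional distribution function is closest to $1-\alpha$, as Lee (2016) does. An undefined statistic may be given any value. For $k=1$, the Wald test is the symmetric $t$ test.

## 5 Main Result

The objects $P$, $g$ and $m$ may change with $n$. The compact set $\Theta$, the dimensions $p$ and $k$, and the functions $\rho$ and $\eta\in C^\infty$ are fixed. So are the positive constants below. The $L^q$ norm is $\|\cdot\|_q$.

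**Assumption 1.** The observations are iid with law $P$.

**Assumption 2.**

(a) For each $\theta\in\Theta$ there is $\lambda_0(\theta)$ with $|\lambda_0(\theta)|\le C$ such that $v_\theta=\lambda_0(\theta)'g(X,\theta)$ satisfies $E\rho_1(v_\theta)g(X,\theta)=0$ and $-E\rho_2(v_\theta)g(X,\theta)g(X,\theta)'\succeq cI$.

(b) $\Theta$ contains the ball of radius $c$ about $\theta_0$, and $l(\theta)\ge l(\theta_0)+c|\theta-\theta_0|^2$ on $\Theta$.

(c) $P\psi(\beta_0)=0$, $\|\Gamma^{-1}\|\le C$ and $V\succeq cI$.

**Assumption 3.** For all derivative orders $j$ and all $q<\infty$:

(a) $g(x,\cdot)$ is smooth on the $c$-neighborhood of $\Theta$. On that set, $\|w'\partial_\theta^jg(X,\theta)\|_q\le C_{j,q}$ for all unit vectors $w$.

(b) For each $\theta\in\Theta$, $[v_\theta-c,v_\theta+c]\subset\mathcal I$ almost surely, and $\big\|\sup_{|t|\le c}|\rho_j(v_\theta+t)|\big\|_q\le C_{j,q}$.

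**Assumption 4.** $P$ is at least $c$ times the law of some $\chi(U,\tilde U)$, where $U$ is uniform on $(0,1)$ and independent of $\tilde U$, and:

(a) $g(\chi(U,\tilde U),\theta)$ is smooth in $(U,\theta)$, and $\|w'\partial_U^l\partial_\theta^jg(\chi(U,\tilde U),\theta_0)\|_q\le C_{l,j,q}$ for all $l,j,q$ and all unit $w$.

(b) $\dot h=\partial_Uh(\chi(U,\tilde U))$ satisfies $E\dot h\dot h'\succeq cI$.

Assumption 2 allows $\lambda_0(\theta_0)$ to be zero, small or of order one, and it does not require $\Psi$ to be nonsingular. Assumption 3(a) bounds one-dimensional projections only, so $|g|$ may have order $\sqrt m$. It covers sub-Gaussian moments, and polynomials of bounded degree in Gaussian variables with bounded second-moment matrix. It excludes normalized dummies for a growing number of cells.

For EL, Assumption 3(b) asks only that $1-v_\theta$ be bounded away from zero, and $g$ itself may be unbounded. Assumption 4 asks for one continuous variable that moves the influence function, such as the outcome in an instrumental variables model. The other variables may be discrete.

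**Theorem 1.** *Suppose Assumptions 1–4 hold, and fix $\alpha\in(0,1)$. Let*
$$b=\frac m{\sqrt n}\ \text{ for GEL in general and for ETEL},\qquad b=\frac1{\sqrt n}+\frac{m^2}{n^{3/2}}\ \text{ for EL}.$$
*There is a constant $C$, depending only on $\alpha$ and the fixed quantities above, such that the following hold for all $n$ and $m$.*

*(a) If $k=1$, then*
$$\big|\Pr(T_{MR}>z^*_{T,\alpha})-\alpha\big|\le Cb\Big(\frac1{\sqrt n}+\frac mn\Big).$$
*The same bound holds for the lower-tail and equal-tailed tests.*

*(b) For every $k$,*
$$\big|\Pr(\mathcal W_{MR}>z^*_{\mathcal W,\alpha})-\alpha\big|\le C\,\frac mn\Big(\frac mn+\min\{b,b^2\}\Big).$$

**Remark 1.** Substituting for $b$ gives the table in Section 1. The same bounds hold for the coverage errors of the corresponding confidence intervals and regions.

**Remark 2.** With normal and chi-square critical values, Lemma 7 gives errors $O(b)$ and $O(m/n+b^2)$. The bootstrap therefore gains a factor $n^{-1/2}+m/n$ in (a) and, for bounded $b$, a factor $m/n$ in (b).

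The proof approximates the statistics by polynomials in sample moments whose terms are indexed by forests (Lemma 3). Taking an expectation joins vertices of these forests, and each cycle so created costs a factor $m$ (Lemmas 1 and 2). This gives the orders of all cumulants as functionals of the sampling law (Lemma 4). Integration by parts in $U$ controls the characteristic functions, including that of the discrete bootstrap law (Lemma 5), and yields Edgeworth expansions (Lemmas 6 and 7). The random critical value is then absorbed into the statistic, as in Hall (1992).

## 6 Example: Sharpness of the Bounds

Let $Y\sim N(0,I_2)$ and $Z_0\sim N(0,I_{m-2})$ be independent, and put
$$Z=\{1-(\sin Y_1+\sin Y_2)/4\}^{1/2}Z_0 .$$
Observe $X=(Y,Z)$ and apply ET to $g=(Y-\theta,Z)$, with $\Theta$ the closed unit disc. Thus $Z$ supplies auxiliary moments, and the model is correct with $\theta_0=0$. The target is
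$$\eta(\theta)=\theta_1+a_1\theta_1\theta_2+a_2\theta_2^2/2 .$$

**Proposition 1.** *This model satisfies Assumptions 1–4. Let $\alpha<1/2$, $m\to\infty$ and $m=O(n^{3/4})$. There are $a,c>0$ such that the following hold for large $n$.*

*(a) If $(a_1,a_2)=(a,0)$, then*
$$\alpha-\Pr(T_{MR}>z^*_{T,\alpha})\ge c\,(m/n+m^2/n^{3/2}).$$

*(b) If $(a_1,a_2)=(0,a)$, and either $m=o(\sqrt n)$ or $m\ge\sqrt n\log n$, then*
$$\alpha-\Pr(\mathcal W_{MR}>z^*_{\mathcal W,\alpha})\ge c\min\{m^3/n^2,\ m^2/n^{3/2}\}.$$

The general bounds of Theorem 1 are thus attained, and the bounds for EL do not extend to ET.

## 7 Conclusion

The misspecification-robust bootstrap retains its refinements when the number of moments grows, at rates that are sharp for the GEL class. EL is less sensitive to the number of moments, and this advantage survives misspecification. I have not shown that the bounds for EL are sharp, and I have not tried to minimize the number of derivatives and moments required.

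## A Appendix: Lemmas and Proofs

### A.1 Notation

Put $\delta=m/n$ and $\omega=n^{-1/2}+\delta$. Theorem 1 is trivial if $m>n^{5/6}$ or $n$ is bounded, so assume that $\delta\le n^{-1/6}$ and $n$ is large. All bounds are uniform under the assumptions. For either choice of $b$,
$$\omega\lesssim b\lesssim\sqrt n\,\delta,\qquad\omega^2\lesssim\delta .$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. Following Erdős, Knowles and Yau (2013), write $\Xi\prec a$ if $|\Xi|\le n^\varepsilon a$ w.o.p. for every $\varepsilon>0$. For tensors this is meant entrywise.

Let $P^x$ be the point mass at $x$. Then $P_n^*-P=n^{-1}\sum_iM_i(P^{X_i}-P)$. The multiplicities $M_i$ are independent of the data, and $\max_iM_i\le\log n$ w.o.p.

A *feature* is a tensor-valued function $F$ of one observation, of bounded order and with index sets of size $O(m)$, such that $\|F(X)[w_1,\dots,w_r]\|_q\le C_q$ for all unit vectors $w_j$ and all $q$. By Hölder's inequality, tensor products of features are features. The mean $PF$ has bounded operator norm $\sup|PF[w_1,\dots,w_r]|$.

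A *network* is a graph of bounded size with a tensor at each vertex. Each edge sums over one index of each endpoint, and any other indices are free. The *cycle rank* is the least number of edges whose deletion leaves a forest.

Let $\mathcal F$ be the class of functionals $f(Q)$ that are finite linear combinations of forests with vertex tensors $QF_v$, where the absolute coefficients have a bounded sum. The class is closed under sums, tensor products, and contraction of one index of $f_1$ with one index of $f_2$. Writing $QF=PF+(Q-P)F$ splits $f$ into parts homogeneous in $Q-P$, each in $\mathcal F$.

With $Q_t=Q+t(P^x-Q)$ and derivatives taken at $t=0$, define
$$D_xf=\frac d{dt}f(Q_t),\qquad\langle f_1,f_2\rangle=\int D_xf_1\,D_xf_2\,dQ(x),\qquad\mathcal Lf=\frac12\int\frac{d^2}{dt^2}f(Q_t)\,dQ(x).$$

### A.2 Lemmas

The first two lemmas use the partition calculus for cumulants (McCullagh, 1987) and a simple graph bound in the spirit of Mingo and Speicher (2012).

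**Lemma 1.** *(a) A scalar network with vertex tensors $QF_v$ and cycle rank at most $j$ lies in $m^j\mathcal F$. Its value at $P$ is $O(m^j)$.*

*(b) In a scalar forest, let $j$ vertices carry $n^{-1}\sum_ia_{v,i}\{F_v(X_i)-PF_v\}$, with nonrandom $|a_{v,i}|\le\Lambda$. Let at most one vertex carry $F(X_1)$, and let the rest carry $PF_v$. Then its $L^q$ norm is at most $C_q\Lambda^j\delta^{j/2}$.*

*Proof.* (a) Cut $j$ edges by writing the identity matrix as $\sum_le_le_l'$. This gives $O(m^j)$ forests. At $P$, a leaf is a bounded vector, and contracting it into its neighbor keeps the operator norm bounded. By induction each forest is bounded.

(b) Expand an even power $q$, which involves $N=qj$ sample indices. Group equal indices into classes, setting aside the class of index 1 if $F(X_1)$ is present. The expectation vanishes unless every other class has at least two members. If there are $r$ such classes, then $r\le N/2$, and there are at most $n^r$ terms of each pattern.

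Each term is a network obtained by merging the vertices that share an index. Merging the $q$ copies of $F(X_1)$ creates no cycle. Each of the remaining $N-r$ mergers raises the cycle rank by at most one. By (a), a pattern contributes at most $C\Lambda^Nn^{r-N}m^{N-r}\le C\Lambda^N\delta^{N/2}$. ∎

Consequently, if $f\in\mathcal F$ has no homogeneous part of degree below $j$, then
$$f(P_n)\prec\delta^{j/2},\qquad f(P_n^*)\prec\delta^{j/2}.\tag{A.1}$$
In particular, every $f\in\mathcal F$ is bounded at $P_n$ w.o.p.

**Lemma 2.** *Let $f_1,\dots,f_r\in\mathcal F$ be scalar, and let $Q_n$ be the empirical law of $n$ draws from $Q$. Then*
$$\operatorname{cum}\{f_1(Q_n),\dots,f_r(Q_n)\}=n^{-(r-1)}\sum_{j\ge0}n^{-j}c_j(Q),\qquad c_j\in m^j\mathcal F,$$
*with a bounded number of terms. If $r=1$, then $c_0=f_1$ and $c_1=\mathcal Lf_1$. If $r=2$, then $c_0=\langle f_1,f_2\rangle$.*

*Proof.* By multilinearity, take the $f_i$ to be forests, with $N$ vertices in total. Expand the sample averages, and let $\pi$ be the partition of the vertices according to their sample indices. Its weight is $n^{-N}n(n-1)\cdots(n-|\pi|+1)$.

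By independence, $\pi$ contributes only if it links all $r$ forests. In that case $r-1$ of its $N-|\pi|$ mergers can be chosen to join different components, so the merged network has cycle rank at most $N-|\pi|-(r-1)$. The cumulant is a bounded combination of networks merged along refinements of $\pi$, and their cycle ranks are no larger. Apply Lemma 1(a) and expand the weight in powers of $1/n$.

For given $f_i$, the $c_j$ do not depend on the number of draws. The delta method therefore identifies the leading ones. ∎

A *series* is a formal sum $f=\sum_{j\ge0}f_j$, with $f_j\in\mathcal F$ homogeneous of degree $j$ in $Q-P$. Write $f^K=\sum_{j\le K}f_j$. Series are closed under:

- the operations of $\mathcal F$;
- inversion of a matrix whose constant term has a bounded inverse, by the Neumann series;
- smooth functions of boundedly many scalars, by the Taylor series.

For $Q=P_n$ or $P_n^*$, say that $\Xi$ has *expansion* $f$ if $\Xi-f^K(Q)\prec\delta^{(K+1)/2}$ for every $K$. An extra factor $n^C$, with $C$ independent of $K$, is harmless, since one can raise $K$ and use (A.1). Hence the three operations preserve expansions. For inversion, note that $\Xi\,(f^{-1})^K(Q)-I$ is smaller than any given power of $n$ when $K$ is large.

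The tensors $\nabla^l\psi(x,\beta_0)$ are features by Assumption 3. The formal equation $\sum_l(Q\nabla^l\psi)[u^{\otimes l}]/l!=0$ has a unique series solution $u$ with zero constant term. Indeed, its part of degree $j$ is $-\Gamma^{-1}$ applied to forests built from parts of lower degree. Put $\beta(Q)=\beta_0+u$. Substitution in formal Taylor series defines $\Gamma(Q)$, $\Psi(Q)$, $\Sigma(Q)$, $\eta(Q)$, $V(Q)$ and $S(Q)=V(Q)^{-1/2}$.

**Lemma 3.** *The quantities $\eta(\hat\theta)$ and $\hat V^{-1/2}$ have expansions $\eta$ and $S$ at $Q=P_n$. Their bootstrap versions have the same expansions at $Q=P_n^*$.*

*Proof.* Hats refer to the estimator computed from $Q$.

*Step 1: a local root.* Fix a large $K$ and let $\bar u=u^K(Q)$, so that $\bar u\prec\delta^{1/2}$. Let $F$ be an entry of $\psi$, $\psi\psi'$, $\rho(v)$ or $v$, or of one of their derivatives. Then $F$ is a polynomial of bounded size in $\tau$, the $\rho_j(v)$, the entries of $\partial_\theta^jg$, and the scalars $\lambda'\partial_\theta^jg$ and $\kappa'\partial_\theta^jg$.

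Evaluate these at $X_i$ and $\beta_0+t\bar u$, for $0\le t\le1$. Lemma 1(b) gives $\bar u_\lambda'\partial_\theta^jg(X_i,\theta_0)\prec\delta^{1/2}$, and likewise for $\bar u_\kappa$. Sobolev's inequality gives $\sup_\Theta|\partial^j_\theta g(X_i,\theta)|\prec\sqrt m$. Taylor expansion in $\theta$ to a high order therefore extends the first bound to $\theta_0+t\bar u_\theta$. In the same way, the entries of $\partial_\theta^jg$ and their inner products with $\lambda_0$ and $\kappa_0$ remain $\prec1$.

Thus $v$ moves by $\prec\delta^{1/2}$, Assumption 3(b) applies, and
$$\frac{d^l}{dt^l}F(X_i,\beta_0+t\bar u)\prec\delta^{l/2}$$
uniformly in $i$ and $t$. By Taylor's formula and (A.1), $QF(\beta_0+\bar u)$ is within $\prec\delta^{(K+1)/2}$ of the truncated series for $QF(\beta(Q))$.

In particular, $Q\psi(\beta_0+\bar u)\prec\delta^{(K+1)/2}$, and the Jacobian there has an inverse of norm $\prec m$. Within distance $n^{-2}$ of this point, each derivative of $Q\psi$ has entries $\prec1$. The Newton–Kantorovich theorem gives a root $\tilde\beta$ within $\prec n^C\delta^{(K+1)/2}$ of $\beta_0+\bar u$, with $C$ independent of $K$. It remains to show that $\tilde\beta=\hat\beta$ w.o.p.

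*Step 2: the inner problem.* For fixed $\theta\in\Theta$, Step 1 applies equally to $Q\psi_\nu(\theta,\nu)=0$ around $\nu_0(\theta)$. The population Jacobian has a bounded inverse by Assumption 2(a). For ETEL it is block triangular after reordering, with diagonal blocks $Ee^{v_\theta}gg'$ (twice) and $-1$. Also $Ee^{v_\theta}$ is bounded away from zero by Jensen's inequality.

The $\lambda$ component of the root is a stationary point of a concave function with nonsingular Hessian. It is therefore the unique maximizer, and the root is $\hat\nu(\theta)$.

Put $\bar\psi(\theta)=Q\psi_\theta(\theta,\hat\nu(\theta))$. By implicit differentiation, $\hat l(\theta)$, $\nabla\bar\psi(\theta)$ and $\nabla^2\bar\psi(\theta)$ have expansions. Hence $\hat l(\theta)-l(\theta)\prec\delta^{1/2}$ and $\nabla^2\bar\psi(\theta)\prec1$.

These bounds hold simultaneously on any grid of polynomial size. By the implicit function theorem and the bounds of Step 1, $\hat\nu$ extends smoothly to a ball of radius $n^{-C}$ about each grid point. On that ball $\hat l$ and $\nabla^2\bar\psi$ are $n^C$-Lipschitz. Take a grid of mesh $n^{-C-1}$ that contains $\theta_0$.

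*Step 3: the outer problem.* Compare $\hat l(\hat\theta)\le\hat l(\theta_0)$ with the value at the grid point nearest to $\hat\theta$. Assumption 2(b) gives $\hat\theta-\theta_0\prec\delta^{1/4}$. So $\hat\theta$ is interior and $\bar\psi(\hat\theta)=0$.

The matrix $\nabla\bar\psi(\theta_0)$ is within $\prec\delta^{1/2}$ of the Schur complement whose inverse is the $\theta\theta$ block of $\Gamma^{-1}$. Thus $\bar\psi$ is injective on $|\theta-\theta_0|\le n^{-1/25}$ w.o.p. Both $\hat\theta$ and $\tilde\theta$ are zeros in this ball, so $\hat\beta=\tilde\beta$. The expansions follow from Step 1 and the closure properties. ∎

Fix $K=80$ and define
$$H(Q',Q)=S^K(Q')\{\eta^K(Q')-\eta^K(Q)\},\qquad T=\sqrt nH(P_n,P),\qquad T^*=\sqrt nH(P_n^*,P_n).$$
By Lemma 3,
$$T_{MR}-T\prec n^{-5},\qquad T^*_{MR}-T^*\prec n^{-5}.\tag{A.2}$$

**Lemma 4.** *There are functionals*
$$\gamma_1\in b\mathcal F,\qquad\gamma_2\in I+\delta\mathcal F,\qquad\gamma_r\in n^{-(r-2)/2}\mathcal F\quad(r\ge3)$$
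*such that $\gamma_r(P)$ is the $r$th cumulant of $T$, and $\gamma_r(P_n)$ is within $\prec n^{-5}$ of the $r$th conditional cumulant of $T^*$.*

*Proof.* Apply Lemma 2 to $\sqrt nH(Q_n,Q)$. This settles $r\ge3$. The first two cumulants are
$$n^{-1/2}\big(S^K\mathcal L\eta^K+\langle S^K,\eta^K\rangle\big)+\sqrt n\,\delta^2\mathcal F\qquad\text{and}\qquad S^K\langle\eta^K,\eta^K\rangle S^K+\delta\mathcal F.\tag{A.3}$$
Terms in $m\mathcal F$ with no part of degree below $K-1$ may be discarded. They vanish at $P$, and at $P_n$ they are $\prec n^{-5}$ by (A.1).

Differentiating the formal identity $Q_t\psi(\beta(Q_t))=0$ gives $D_x\beta=-\Gamma^{-1}\psi(x)$, with all quantities evaluated at $Q$ and $\beta(Q)$. Hence $\langle\eta,\eta\rangle=V$ as series, and $S^K\langle\eta^K,\eta^K\rangle S^K-I$ may be discarded. Since $\mathcal L\eta^K\in m\mathcal F$, this proves the lemma for $b=m/\sqrt n$.

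For EL it suffices to show that the coefficients of the series $\mathcal L\theta_j$ lie in $\mathcal F$, because $\mathcal L\eta=\nabla\eta\,\mathcal L\theta+\frac12\nabla^2\eta[\Sigma]$. Here $\psi=\nabla\rho(v)$, so all its derivative tensors are symmetric. Put $\Sigma_\beta=\Gamma^{-1}\Psi\Gamma^{-1}$. Differentiating a second time and integrating over $x$ gives
$$\Gamma\mathcal L\beta=Q[\nabla\psi\,\Gamma^{-1}\psi]-\tfrac12(Q\nabla^2\psi)[\Sigma_\beta].$$
With $w=\Gamma^{-1}e_j$ and $M=Q[\psi(\nabla\psi\,w)']$, this reads
$$\mathcal L\theta_j=\operatorname{tr}(\Gamma^{-1}M)-\tfrac12\operatorname{tr}\{(Q\,\partial_w\nabla\psi)\Sigma_\beta\}.$$

Since $\rho_2=-\rho_1^2$, we have $\nabla\psi=-\psi\psi'+\Omega$, where $\Omega=\rho_1(v)\nabla^2v$. Therefore
$$Q\,\partial_w\nabla\psi=-M-M'+Q\,\partial_w\Omega,\qquad\Sigma_\beta=-\Gamma^{-1}+\Gamma^{-1}(Q\Omega)\Gamma^{-1}.$$
The term $\operatorname{tr}(\Gamma^{-1}M)$ cancels, leaving
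$$\mathcal L\theta_j=\operatorname{tr}\{M\Gamma^{-1}(Q\Omega)\Gamma^{-1}\}-\tfrac12\operatorname{tr}\{(Q\,\partial_w\Omega)\Sigma_\beta\}.$$

The $\lambda\lambda$ block of $\Omega$ is identically zero. So $\Omega=\Pi\Omega+\Omega\Pi-\Pi\Omega\Pi$, where $\Pi=\sum_{l\le p}e_le_l'$ projects on $\theta$, and the same holds for $\partial_w\Omega$. Each trace thus contains a factor $\Pi$, which cuts its only cycle at a cost of $p$ rather than $m$. ∎

The next lemma uses splitting and integration by parts, as in Bally, Caramellino and Poly (2018). Enlarge each observation by a variable $\iota$. With probability $c$, $\iota=1$ and $X=\chi(U,\tilde U)$. Otherwise $\iota=0$ and $X$ comes from the rest of $P$.

Put $\partial F=\iota\,\partial F/\partial U$. By Assumption 4(a), every feature $F$ arising at $\beta_0$ has the property that all $\partial^lF$ are features. From now on $\mathcal F$ is built from features with this property.

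Call $Y\in\mathbf R^k$ *regular* if $Y=T+\sqrt n\,(\delta f_1+f_2)(P_n)$, where $f_1,f_2\in\mathcal F$ and $D_xf_2(P)=0$.

**Lemma 5.** *Let $A,\varepsilon>0$.*

*(a) Let $Y$ be regular. Let $W$ be a fixed polynomial in variables $\sqrt n\{f(P_n)-Ef(P_n)\}$ with $f\in\mathcal F$. Then*
$$|EWe^{i\xi'Y}|\le C(1+|\xi|)^{-A}+Cn^{-A}.$$

*(b) W.o.p., $\int_{n^\varepsilon\le|\xi|\le n^4}|E^*e^{i\xi'T^*}|\,d\xi\le n^{-A}$.*

*Proof.* Write $\xi=te$ with $|e|=1$. Choose a smooth $\vartheta$ with values in $[0,1]$ and compact support in $(0,1)$, and put $w=\vartheta(U)\,\partial(e'h)$. If $\vartheta=1$ on a large enough subinterval, then Assumption 4 and the Cauchy–Schwarz inequality give $E[w\,\partial(e'h)]\ge c_1>0$ for all $e$.

For numbers $|a_i|\le\Lambda$, where $1\le\Lambda\le\log n$, define
$$\mathcal D=n^{-1/2}\sum_ia_iw_i\partial_i,\qquad d=n^{-1/2}\sum_ia_i\partial_iw_i .$$
Integration by parts in each $U_i$ gives $E\mathcal D\Xi=-E[\Xi d]$. Since $E\partial w=0$, we have $\|d\|_q\le C_q\Lambda$.

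A *weighted statistic* is defined like an element of $\mathcal F$, but with vertex tensors $n^{-1}\sum_ia_{v,i}F_v(X_i)$ and weights bounded by a power of $\Lambda$. Its *center* is obtained by replacing each vertex tensor by its mean. By Lemma 1, the center is $O(\Lambda^C)$, and the statistic is within $O(\Lambda^C\delta^{1/2})$ of it in every $L^q$. If $\Xi$ is a weighted statistic, so is $\sqrt n\,\mathcal D\Xi$. The variable $\mathcal Dd$ is one as well.

Let $Y_0$ be $\sqrt n$ times a weighted statistic, and suppose that $\sigma=\mathcal DY_0$ has center at least $c_2>0$. Take a smooth $\zeta$ equal to 0 below $c_2/4$ and 1 above $c_2/2$. Then $\zeta(\sigma)=1$ w.o.p. Since $\mathcal De^{itY_0}=it\sigma e^{itY_0}$, for $\Xi$ supported on $\sigma\ge c_2/4$ we have
$$E[\Xi e^{itY_0}]=-\frac1{it}E\big[\{\mathcal D(\Xi/\sigma)+d\,\Xi/\sigma\}e^{itY_0}\big].$$
Start from $\Xi=W\zeta(\sigma)$ and iterate. Each resulting term is a bounded function of $\sigma$ times a product of variables $\mathcal D^jW$, $\mathcal D^j\sigma$ and $\mathcal D^jd$. By Lemmas 1 and 2, these have $L^q$ norms $O(\Lambda^C)$. Thus
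$$|EWe^{itY_0}|\le C\Lambda^Ct^{-A}+Cn^{-A}.\tag{A.4}$$

For (a), take $a_i=1$ and $Y_0=e'Y$. The center of $\sigma$ is $E[w\,\partial(e'h)]+O(\delta)$, so (A.4) applies.

For (b), draw a second resample, with multiplicities $M_i'$ and statistic $T^{**}$. Then
$$E|E^*e^{i\xi'T^*}|^2=Ee^{i\xi'(T^*-T^{**})}.$$
Condition on the multiplicities, and take $a_i=M_i-M_i'$, $W=1$ and $Y_0=e'(T^*-T^{**})$. Because $\sum a_i=0$, the center of $\sigma$ is
$$n^{-1}\sum_i(M_i-M_i')^2\;E[w\,\partial(e'h)].$$
The fraction of $i$ with $M_i\ge1$ and $M_i'=0$ has mean tending to $(1-e^{-1})e^{-1}>1/5$. By the bounded differences inequality it exceeds $1/5$ w.o.p. So (A.4) applies with arbitrary $A$. Integrate over $\xi$ and use Markov's inequality. ∎

Given cumulants $\gamma_r$, put $\tilde\gamma_2=\gamma_2-I$ and $\tilde\gamma_r=\gamma_r$ for $r\ge3$. Let $\pi_r(\xi)$ be the part of degree $r$ in the formal series $\exp\{\sum_{j\ge2}\tilde\gamma_j[(i\xi)^{\otimes j}]/j!\}$. Let $\mathcal E_\gamma$ be the signed measure with Fourier transform
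$$e^{i\xi'\gamma_1-|\xi|^2/2}\sum_{r\le75}\pi_r(\xi).$$
It depends smoothly on $\gamma=(\gamma_1,\dots,\gamma_{75})$. Changing the sign of all odd cumulants reflects it through the origin. Below, $B$ ranges over balls and, if $k=1$, half-lines.

**Lemma 6.** *For each $d$ there are $q$ and $\varepsilon>0$ with the following property. Let $Y\in\mathbf R^k$ be a sum of functions, each depending on at most $d$ of $n$ iid observations from any law. Suppose that:*

*(i) $Y-EY=n^{-1/2}\sum_ih_0(X_i)+N$, where $Eh_0=0$, $\|h_0\|_q\le C$ and $\|N\|_q\le Cn^{-1/25}$;*

*(ii) the cumulants of $Y$ satisfy $|\tilde\gamma_r|\le Cn^{-r/25}$ for $2\le r\le q$;*

*(iii) $\int_{n^\varepsilon\le|\xi|\le n^4}|Ee^{i\xi'Y}|\,d\xi\le Cn^{-k-3}$.*

*Then $\sup_B|\Pr(Y\in B)-\mathcal E_\gamma(B)|=O(n^{-5/2})$.*

*Proof.* Assume $EY=0$ and let $A=2k+8$. Put $\varphi(\xi)=Ee^{i\xi'Y}$ and $\varphi_0(\xi)=Ee^{i\xi'h_0/\sqrt n}$. Call a function *almost polynomial* if, on $|\xi|\le n^{1/75}$, it is within $Cn^{-A}(1+|\xi|)^L$ of a polynomial of degree at most $L$ with bounded coefficients. Throughout, $L$ depends only on $d$ and $k$, and $q$ is chosen afterwards.

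Expand $e^{i\xi'N}$ to order $25A$. Up to an error of the permitted size, this reduces $\varphi$ to terms $E[We^{i\xi'(Y-N)}]$ multiplied by monomials in $\xi$, where $W$ is a monomial in $N$. As in van Zwet (1984), use the Hoeffding decomposition $W=\sum_JW_J$, in which $|J|$ is bounded:
$$E[We^{i\xi'(Y-N)}]=\sum_j\varphi_0^{\,n-j}\sum_{|J|=j}E\Big[W_J\prod_{l\in J}\big(e^{i\xi'h_0(X_l)/\sqrt n}-1\big)\Big].$$
Each factor in the product supplies $n^{-1/2}$, and $\sum_{|J|=j}\|W_J\|_2\le n^{j/2}\|W\|_2$. By Taylor's formula, the inner sums are almost polynomial.

Next, $\operatorname{Var}h_0=I+O(n^{-1/25})$. So $(n-j)\log\varphi_0+|\xi|^2/2$ is almost polynomial and is $O(n^{-1/25}(1+|\xi|)^3)$. Its exponential is therefore almost polynomial. Altogether, on $|\xi|\le n^{1/75}$,
$$\varphi(\xi)=e^{-|\xi|^2/2}\mathfrak p(\xi)+O(n^{-A}(1+|\xi|)^L),$$
where $\mathfrak p$ has bounded coefficients and degree at most $L$. We may take $L\ge75$.

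On the unit ball, $e^{|\xi|^2/2}\varphi-\mathfrak p$ is $O(n^{-A})$ and has bounded derivatives up to order $2L$. By the Landau–Kolmogorov interpolation inequality, its derivatives up to order $L$ are $O(n^{-A/2})$. So the coefficients of $\mathfrak p$ are within $O(n^{-A/2})$ of those of $\sum_{r\le L}\pi_r$.

Let $\mathcal E^L$ be defined like $\mathcal E_\gamma$, with $L$ in place of 75, and take $\varepsilon=1/(L+k)$. By (iii), the difference between $\varphi$ and the transform of $\mathcal E^L$ has absolute integral $O(n^{-k-3})$ over $|\xi|\le n^4$. After convolution with $N(0,n^{-6}I)$, the two densities thus differ uniformly by $O(n^{-k-3})$. Both measures have mass $O(n^{-3})$ outside the ball of radius $n$, so their total variation distance is $O(n^{-3})$.

The added noise is below $n^{-5/2}$ w.o.p. The density of $\mathcal E^L$ is $O(e^{-|y|^2/4})$, so a shell of that width around $\partial B$ has mass $O(n^{-5/2})$. This removes the convolution. Finally, by (ii) the coefficients of $\pi_r$ are $O(n^{-r/25})$, so the terms with $r>75$ contribute $O(n^{-3})$. ∎

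From now on $\gamma=\gamma(P)$ and $\hat\gamma=\gamma(P_n)$ are the values of the functionals in Lemma 4.

**Lemma 7.** *If $Y$ is regular with cumulants $\gamma^Y$, then $\sup_B|\Pr(Y\in B)-\mathcal E_{\gamma^Y}(B)|=O(n^{-5/2})$. W.o.p.,*
$$\sup_B|{\Pr}^*(T^*_{MR}\in B)-\mathcal E_{\hat\gamma}(B)|=O(n^{-5/2}).$$

*Proof.* Apply Lemma 6 with $h_0=h$ for $Y$ and $h_0=h-P_nh$ for $T^*$. Condition (iii) is Lemma 5, and (ii) follows from Lemmas 2 and 4.

For (i), Lemma 2 shows that the cumulants of $N$ of order $r\ge3$ are $O(n^{-r/6})$. For regular $Y$, the variance of $N$ is $O(\delta)$. For $T^*$, its leading term is an element of $\mathcal F$ that vanishes at $P$, evaluated at $P_n$. The conditional variance is therefore $\prec\delta^{1/2}\le n^{-1/12}$. These cumulant bounds give the moment bounds on $N$. The averages $P_n|h|^q$ are bounded w.o.p.

Finally, (A.2) and Markov's inequality allow $T^*$ to be replaced by $T^*_{MR}$. ∎

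### A.3 Proof of Theorem 1

If $D=f(P_n)$ with $f\in\mathcal F$ and $f(P)=0$, Lemma 2 gives
$$ED=O(\delta),\qquad\|D\|_q=O(\omega),\qquad\operatorname{cum}(\underbrace{T,\dots,T}_{r\ge1},D)=O(n^{-r/2}).\tag{A.5}$$

Let $B_z=(-\infty,z]$ in part (a) and $B_z=\{|y|\le z\}$ in part (b). Let $z^*$ be $z^*_{T,\alpha}$ or $(z^*_{\mathcal W,\alpha})^{1/2}$, respectively. Under either quantile convention, Lemma 7 gives $\mathcal E_{\hat\gamma}(B_{z^*})=1-\alpha+O(n^{-5/2})$ w.o.p.

Define $z(\gamma)$ by $\mathcal E_\gamma(B_z)=1-\alpha$. For small $\tilde\gamma$, this is a smooth perturbation of the equation for a Gaussian quantile. In (a), $z(\gamma)-\gamma_1$ is a smooth function of $\tilde\gamma$ alone. In (b), $z(\gamma)$ is smooth and bounded away from zero when $\gamma_1$ is bounded. In these cases
$$z^*=z(\hat\gamma)+O(n^{-5/2})\quad\text{w.o.p.}\tag{A.6}$$

**Part (a).** The functionals $\hat\gamma_r-\gamma_r$ vanish at $P$. They lie in $b\mathcal F$ for $r=1$ and in $\omega\mathcal F$ for $r\ge2$. Taylor expansion of $z$ to a high order gives $z^*-z(\gamma)-bD\prec n^{-5/2}$, with $D$ as in (A.5).

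The statistic $R=T-bD$ is regular, because $b/\sqrt n\lesssim\delta$. By (A.2) and Lemma 7,
$$\Pr(T_{MR}\le z^*)=\mathcal E_{\gamma+\Delta}(B_{z(\gamma)})+O(n^{-9/4}),\qquad\Delta=\gamma^R-\gamma .\tag{A.7}$$
By Lemma 2, $\Delta_1=O(b\delta)$ and $\Delta_r=O(bn^{-(r-1)/2})$ for $r\ge2$. Since $\mathcal E_\gamma(B)$ is Lipschitz in $\gamma$, the size error is $O(b\omega)$.

The same argument applies to the lower tail. Adding the two tails gives the result for the equal-tailed test.

**Part (b) when $b\le1$.** Both $z(\gamma)$ and $\mathcal E_\gamma(B_z)$ are unchanged when all odd cumulants change sign. Those cumulants are $O(b)$, so the first derivatives with respect to them are $O(b)$.

The odd components of $\hat\gamma-\gamma$ lie in $b\mathcal F$, and the even ones in $\delta\mathcal F$. With $s=b^2+\delta$, Taylor expansion therefore gives
$$z(\gamma)/z^*-1-sD\prec n^{-5/2},$$
with $D$ as in (A.5).

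The statistic $R=T+sTD$ is regular, because $H(\cdot,P)$ and $D$ both vanish at $P$. Hence (A.7) holds for this $R$, with $|T_{MR}|$ on the left. By (A.5),
$$\Delta_1=s\{\operatorname{Cov}(T,D)+\gamma_1ED\}=O\big(s(n^{-1/2}+b\delta)\big),$$
$$\operatorname{Cov}(T_i,T_jD)=\operatorname{cum}(T_i,T_j,D)+\gamma_{2,ij}ED+\gamma_{1,j}\operatorname{Cov}(T_i,D)=O(\delta).\tag{A.8}$$
Also $\operatorname{Var}(TD)=O(\omega^2)=O(\delta)$, so $\Delta_2=O(s\delta)$. For $r\ge3$, Lemma 2 gives $\Delta_r=O(sn^{-(r-2)/2})$.

Expand (A.7) in $\Delta$. The even components contribute $O(s\delta)$. The odd ones contribute $O(bsn^{-1/2}+b^2s\delta)=O(s\delta)$. The quadratic remainder is $O(s^2\omega^2)=O(s\delta)$. The size error is thus $O(\delta(\delta+b^2))$.

**Part (b) when $b>1$.** Now $n^{-1/2}\lesssim\delta$, and the claim is that the error is $O(b\delta)$. By Lemma 7, on balls the law of $T$ is within $O(\delta)$ of $N(\gamma_1,I)$. W.o.p., the conditional law of $T^*_{MR}$ is within $O(\delta)$ of $N(\hat\gamma_1,I)$.

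Let $z_0(x)$ be the $1-\alpha$ quantile of $|N(x,I)|$. It is 1-Lipschitz in $x$. By the Gaussian isoperimetric inequality (Borell, 1975), $t\mapsto\Phi^{-1}\{\Pr(|N(x,I)|\le t)\}$ increases with slope at least one, for every $x$. Hence $z^*=z_0(\hat\gamma_1)+O(\delta)$ w.o.p.

Put $\Xi=\sqrt n(\hat\gamma_1-E\hat\gamma_1)/b$. By (A.5), $\hat\gamma_1-\gamma_1=b\,\Xi/\sqrt n+O(b\delta)$. So w.o.p.
$$|z^*-z_0(\gamma_1)|\le Cb\delta(1+|\Xi|).$$
Since $\Pr(|T|>z_0(\gamma_1))=\alpha+O(\delta)$, it suffices to prove that, for all $z$ and all $t\ge1/n$,
$$\Pr\{\,\big||T|-z\big|\le t(1+|\Xi|)\}\le Ct.\tag{A.9}$$

Let $\mu$ be the law of $T$ weighted by $(1+|\Xi|^2)(1+|T-\gamma_1|^2)^k$. The concentration inequality of Esseen (1968) bounds the $\mu$-mass of a cube of side $t$ by $Ct^k\int_{|\xi|\le1/t}|\hat\mu|$. By Lemma 5(a), this is $O(t^k)$ for $1/n\le t\le1$.

Inside a unit cube, the shell $\{||y|-z|\le t\}$ is covered by $O(t^{1-k})$ such cubes. Summing over unit cubes against the weight $(1+|y-\gamma_1|^2)^{-k}$ gives
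$$E\big[(1+|\Xi|^2)\mathbf 1\{||T|-z|\le t\}\big]\le Ct .$$
This bound is trivial for $t>1$. Splitting according to $2^j\le1+|\Xi|<2^{j+1}$ now bounds the left side of (A.9) by $C\sum_j4^{-j}2^jt$. ∎

### A.4 Proof of Proposition 1

Tilting by $e^{\theta'Y}$ makes $Y\sim N(\theta,I)$, and $Z$ is symmetric given $Y$. So $\lambda_0(\theta)=(\theta,0)$ and $l(\theta)=1-e^{-|\theta|^2/2}$. Also $Egg'=I$ at $\theta_0$, $\Sigma=I$ and $h=Y_1$. Assumptions 2 and 3 follow, because the conditional variance of $Z$ lies between $I/2$ and $3I/2$. Assumption 4 holds with $U=Y_1$ restricted to $(0,1)$ and $\tilde U=(Y_2,Z_0)$.

The ET functional is $\theta(Q)=Q[Ye^{\lambda'Z}]/Q[e^{\lambda'Z}]$, where $\lambda$ solves $Q[Ze^{\lambda'Z}]=0$. To first order, $\lambda=-QZ$. The quadratic part of $\theta_j(Q)$ is therefore
$$-Q[Y_jZ']\,QZ+\tfrac12(QZ)'P[Y_jZZ']\,QZ .$$
Hence
$$\mathcal L\theta_j(P)=-\tfrac12E[Y_j|Z|^2]=(m-2)A_0,\qquad A_0=e^{-1/2}/8 .$$

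Here $b=m/\sqrt n$. By (A.3), up to discarded terms, $\gamma_1(Q)/b$ is the truncation of
$$f=\frac{\nabla\eta\,\mathcal L\theta/m}{(\nabla\eta\,\Sigma\,\nabla\eta')^{1/2}}$$
plus an element of $o(1)\mathcal F$. Thus $\gamma_1/b\to A_0$. Expanding $f$ in the scalars $\theta$, $\mathcal L\theta/m$ and $\Sigma$ gives
$$f-f(P)=(A_0+o(1))(a_1\theta_1+a_2\theta_2)+f_0+f_1 .$$
Here $f_0$ does not depend on $(a_1,a_2)$, and $f_1$ is a sum of products of two elements vanishing at $P$.

At $P_n$, the term $f_1$ has mean $O(\omega^2)=o(\delta)$ and covariance $o(n^{-1/2})$ with $T$. Lemma 2 now gives
$$\mu_1:=E\hat\gamma_1-\gamma_1=b\delta\{A_0^2(a_1+a_2)+r_1\},\qquad\mu_2:=\operatorname{Cov}(T,\hat\gamma_1)=\frac b{\sqrt n}\{A_0a_1+r_2\},$$
where $\limsup|r_j|$ is bounded independently of $(a_1,a_2)$.

**(a)** In (A.7), $bD$ equals $\hat\gamma_1-\gamma_1$ plus an element of $\omega\mathcal F$, and $\omega=o(b)$. Up to $o(b\omega)$, we thus have $\Delta_1=-\mu_1$, $\Delta_2=-2\mu_2$ and $\Delta_r=0$ for $r\ge3$. With $z_\alpha=\Phi^{-1}(1-\alpha)>0$,
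$$\Pr(T_{MR}>z^*)=1-\Phi(z_\alpha+\mu_1+z_\alpha\mu_2)+o(b\omega).\tag{A.10}$$
For $(a_1,a_2)=(a,0)$ with $a$ large, $\mu_1\ge b\delta$ and $\mu_2\ge b/\sqrt n$. Since $b\omega$ is bounded, (a) follows.

**(b)** Suppose first that $m\ge\sqrt n\log n$. Then $\gamma_1$ and, w.o.p., $\hat\gamma_1$ exceed $c\log n$. By Lemma 7, both statistics are negative with probability $O(n^{-5/2})$. So (A.6) and (A.10) also hold for the symmetric test, with the one-sided function $z(\cdot)$. For $(a_1,a_2)=(0,a)$ with $a$ large, $\mu_1+z_\alpha\mu_2\ge b\delta$, as required.

Suppose next that $m=o(\sqrt n)$, so that $b\to0$ and $\delta=b/\sqrt n=o(b^2)$. Put $z=z_{\alpha/2}$. The $1-\alpha$ quantile of $|N(x,1)|$ is $z(1+x^2/2)+O(x^4)$. In the proof of Theorem 1(b), $sD$ therefore equals $-(\hat\gamma_1^2-\gamma_1^2)/2$ plus an element of $o(b^2)\mathcal F$ that vanishes at $P$. It follows that
$$E[sD]=-\gamma_1\mu_1+o(b^2\delta),\qquad\operatorname{Cov}(T,sD)=-\gamma_1\mu_2+o(b^2/\sqrt n).$$

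Use (A.8) and the corresponding identity
$$\operatorname{cum}(T,T,TD)=\operatorname{cum}(T,T,T,D)+\gamma_3ED+2\gamma_2\operatorname{Cov}(T,D)+\gamma_1\operatorname{cum}(T,T,D).$$
They give
$$\Delta_2=-2\gamma_1\mu_1-2\gamma_1^2\mu_2+o(b^2\delta),\qquad(\Delta_1,\Delta_3)=-(1,6)\,\gamma_1\mu_2+o(b^2/\sqrt n),$$
while $\Delta_r=o(b^2\delta)$ for $r\ge4$.

The derivative of $\mathcal E_\gamma(B_{z(\gamma)})$ in $\gamma_2$, with the ball held fixed, tends to $-z\Phi'(z)$. The derivatives in $\gamma_1$ and $\gamma_3$ are $O(b)$, with a constant that for large $n$ does not depend on $a$. Since $a_1=0$, (A.7) gives
$$\alpha-\Pr(\mathcal W_{MR}>z^*_{\mathcal W,\alpha})=b^2\delta\,\{2z\Phi'(z)A_0^3\,a+r_3\},$$
with $\limsup|r_3|$ bounded independently of $a$. As $b^2\delta=m^3/n^2$, taking $a$ large completes the proof. ∎

## References

Andrews, D. W. K. (2002). Higher-order improvements of a computationally attractive k-step bootstrap for extremum estimators. *Econometrica*, 70, 119–162.

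Bally, V., Caramellino, L., and Poly, G. (2018). Convergence in distribution norms in the CLT for non identical distributed random variables. *Electronic Journal of Probability*, 23. arXiv:1606.01629.

Bellio, R., Kosmidis, I., Salvan, A., and Sartori, N. (2023). Parametric bootstrap inference for stratified models with high-dimensional nuisance specifications. *Statistica Sinica*, 33. arXiv:2010.16186.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30, 207–216.

Cattaneo, M. D., Jansson, M., and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Review of Economic Studies*, 86, 1095–1122.

Donald, S. G., Imbens, G. W., and Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. *Journal of Econometrics*, 117, 55–93.

Erdős, L., Knowles, A., and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Annales Henri Poincaré*, 14, 1837–1926.

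Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9, 290–308.

Hall, P. (1988). On symmetric bootstrap confidence intervals. *Journal of the Royal Statistical Society B*, 50, 35–45.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.

Hall, P., and Horowitz, J. L. (1996). Bootstrap critical values for tests based on generalized-method-of-moments estimators. *Econometrica*, 64, 891–916.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Koltchinskii, V., and Zhilova, M. (2021). Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. *Annals of Statistics*, 49, 2577–2610.

Lee, S. (2014). Asymptotic refinements of a misspecification-robust bootstrap for generalized method of moments estimators. *Journal of Econometrics*, 178, 398–413.

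Lee, S. (2016). Asymptotic refinements of a misspecification-robust bootstrap for GEL estimators. *Journal of Econometrics*, 192, 86–104. arXiv:1806.00953.

Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

McCullagh, P. (1987). *Tensor Methods in Statistics*. Chapman and Hall.

Mingo, J. A., and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *Journal of Functional Analysis*, 262, 2272–2288.

Newey, W. K., and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica*, 72, 219–255.

Newey, W. K., and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. *Econometrica*, 77, 687–719.

Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. *Annals of Statistics*, 35, 634–672.

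van Zwet, W. R. (1984). A Berry–Esseen bound for symmetric statistics. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 66, 425–440.
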